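# Compact and Tight Formulations of the Area Restriction Model on Planar Maps: Linear Size for a Fixed Horizon, and a Barrier for Long Dynamic Green-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tightest standard formulation of the area restriction model (ARM) grows exponentially with the number of stands in a clear-cut, and the compact one is weaker. We show that this trade-off can be avoided when the adjacency graph is planar.

For a fixed number of periods and a fixed ε > 0, we give a formulation whose size is linear in the number of stands, whatever the stand areas and the clear-cut limit. Its linear programming (LP) relaxation rounds to a schedule that meets the clear-cut, green-up and ending-age constraints exactly. The schedule misses the LP bound and the volume-flow constraints by at most O(ε) times the total value and the total volume of the forest, respectively.

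For unbounded horizons without flow or age constraints, the two kinds of green-up behave differently. Under static green-up, a constant level of lifting gives the Bucket Formulation gap 1 + ε in polynomial size. Under dynamic green-up of unbounded length, any revenue-independent formulation with gap at most 1.02 has size $2^{S^{\Omega(1)}}$ on certain trees with S stands. The constants in the positive results are very large, and we make no computational claims.

**Key Words:** adjacency, ARM, green-up, integrality gap, extended formulations, approximation scheme.

## 1. Introduction

Forest regulations commonly cap the contiguous area that may be clear-cut, and keep the cap in force until the land has greened up. The area restriction model (Murray 1999) asks for the most profitable harvest schedule under such a cap, leaving the grouping of stands into clear-cuts to the optimizer. Both branch and bound and the certification of heuristic schedules depend on having a formulation of manageable size with a good LP bound.

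Three formulations are in common use. The Path Formulation (McDill et al. 2002) has a row for each minimally infeasible cluster of stands. The Cluster Packing Formulation (Goycoolea et al. 2005) has a column for each feasible cluster. The Bucket Formulation (Constantino et al. 2008) assigns stands to buckets and has polynomial size. Goycoolea et al. (2009) compared the three and proved that the Cluster Packing bound dominates the Path bound. Martins et al. (2012) proved that it also dominates the Bucket bound. Later work has strengthened the Path rows or generated constraints on demand (Tóth et al. 2012, 2013, Könnyű and Tóth 2013).

The comparison of Goycoolea et al. (2009) leaves two issues open. First, the tight formulation becomes intractable when clear-cuts contain many stands, while the compact formulation is weaker. None of the three is tight in the worst case: each has gap 5/4 on a ring of five stands, no two neighbors of which may be cut together. Second, those authors distinguished *static* from *dynamic* green-up. They found that the dynamic version degrades the bounds, and called for new valid inequalities.

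We address both issues for planar adjacency graphs, with arbitrary stand areas and no relaxation of the clear-cut limit.

- **Fixed horizon.** There is a formulation of size linear in the number of stands whose LP solution can be rounded with arbitrarily small error (Theorem 1). With flow and age constraints the error is additive, and flows are met approximately. Flows can be met exactly if stands are small, flow tolerances are positive and revenue is proportional to volume (Corollary). Without flow and age constraints the gap is 1 + ε, and we obtain an efficient polynomial-time approximation scheme.
- **Any horizon, static green-up.** Without flow and age constraints, a constant level of the Sherali–Adams construction gives the Bucket Formulation gap 1 + ε (Theorem 2). The same holds for dynamic green-up of bounded length.
- **Long dynamic green-up.** No polynomial-size formulation with revenue-independent constraints guarantees a 2% gap, even on trees. Unless P = NP, there is no approximation scheme (Theorem 3).

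Our methods build on earlier ideas. The layering of Baker (1994) gives approximation schemes on planar graphs for many problems defined by local conditions (see Dvořák and Lahiri 2021, Galby et al. 2023). Magen and Moharrami (2009) obtained such guarantees from Sherali–Adams relaxations. A routine dynamic program on Baker's layers handles the purely spatial ARM for a fixed horizon when areas are small integers. Its tables, however, grow as a power of the clear-cut limit, with an exponent depending on ε.

For knapsack rows, enumerating the large items and discarding the fractional variables of a basic solution goes back to Frieze and Clarke (1984). Bienstock (2008) gave approximate knapsack formulations of size $n^{O(1/\varepsilon^2)}$. Bienstock and Muñoz (2018) gave LPs over tree decompositions that satisfy constraints up to a tolerance. Ahmadian and Friggstad (2017) gave an approximation scheme for demand matching on minor-closed classes.

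The ARM has knapsack rows on connected sets that the solution itself chooses. We use the treedepth theorem of Dvořák and Sereni (2020) to attach each such row to one vertex of a shallow tree. We then choose the "large items" once, in advance, which is what keeps the size linear. We know of no earlier approximation scheme for the ARM with arbitrary areas.

Section 2 defines the model. Section 3 presents the two formulations, Section 4 treats long dynamic green-up, and Section 5 discusses limitations. The proofs are in Appendices I and II.

## 2. The Area Restriction Model (ARM)

### 2.1 Notation

Let V = {1,…,S} be the set of stands and T the number of periods. We assume that the adjacency graph G = (V,E) is planar. This holds when stands are connected regions and adjacency means sharing a boundary of positive length. Let A be the clear-cut limit. Each stand s has the following rational attributes:

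- $a_s$: its area, with $0<a_s\le A$,
- $p_{s,t}\ge 0$: its revenue if harvested in period t,
- $\alpha_{s,t}\ge 0$: its volume if harvested in period t.

A *schedule* is a binary vector $(z_{s,t})$ that harvests each stand at most once. Let Δ be the green-up length, with 1 ≤ Δ ≤ T. A stand harvested in period t is *clear* in periods t,…,min(t+Δ−1, T). An *opening* of period q is a connected component of the stands that are clear in q.

*Dynamic green-up:* Every opening has area at most A.

*Static green-up:* Every opening has area at most A. In addition, adjacent stands that are clear at the same time must have been harvested in the same period.

For Δ = 1 both rules give the basic ARM. A schedule that obeys the chosen rule is *spatially feasible*. Cancelling a harvest preserves spatial feasibility.

*Side constraints:* We allow m further rows $c^j\cdot z\le b_j$, j = 1,…,m. The usual model has m = 2T − 1. If $v_t=\sum_s\alpha_{s,t}z_{s,t}$, its volume-flow constraints are $L_tv_t\le v_{t+1}\le U_tv_t$. Its ending-age constraint is one row with non-negative coefficients, since harvesting can only lower the final age.

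The ARM maximizes p·z over the spatially feasible schedules that satisfy the side constraints. We assume that one exists, and write OPT for the optimum. A *formulation* is a mixed integer program whose solutions project exactly onto these schedules. Its *size* is its total number of rows, columns and non-zeroes. We write LP for the value of its relaxation, and call LP/OPT its *gap*.

For a vector c define $\|c\|=\sum_s\max_t|c_{s,t}|$. Then P = ‖p‖ is the total value of the forest and ‖α‖ is its total volume. A flow row has norm at most max(1,U_t)‖α‖. By the four color theorem, some set of pairwise non-adjacent stands holds a quarter of the total value. Harvesting each of them in its best period shows that

$$\mathrm{OPT}\ge P/4\qquad\text{when } m=0.\tag{1}$$

### 2.2 Buckets and labels

As in the Bucket Formulation, there is one bucket for each stand. A *slot* is a pair (i,q) consisting of a bucket and a period. A *label* is a set of slots that records what happens to a stand. The empty label means that the stand is not harvested.

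- In the static case, a stand harvested in t has a label consisting of a single slot (i,t). Two labels are *compatible* if one is empty, or they are equal, or their periods differ by at least Δ.
- In the dynamic case, a stand harvested in t has one slot for each period in which it is clear. Two labels are *compatible* if they have the same slot in every period in which both have a slot.

A label has at most r slots, where **r = 1 in the static case and r = Δ in the dynamic case**. If label λ has harvest period t, put $c(s,\lambda)=c_{s,t}$. Put c(s,∅) = 0.

Two observations follow from the definitions.

**(O1)** If adjacent stands have compatible labels, then all stands of an opening share a slot. In the static case they are also harvested in the same period.

**(O2)** Take a spatially feasible schedule and name each opening after any one of its stands. Give each stand the slot (name of its opening in q, q) for each period q in which it is clear; in the static case use only its harvest period. Then adjacent labels are compatible, and the stands holding any one slot have total area at most A.

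## 3. Two Formulations with Small Gap

### 3.1 The Tree Bucket Formulation

Fix ε ∈ (0,1/2] and put $c^0=p$. We measure the importance of a stand by

$$w_s=\sum_{j=0}^m\frac{\max_t|c^j_{s,t}|}{\|c^j\|},$$

omitting zero vectors $c^j$. Thus w(V) ≤ m + 1. Put η = ε/(2m+2). We use the following algorithmic form of a theorem of Dvořák and Sereni (2020).

**Lemma 1.** *There are a set X ⊆ V with w(X) ≤ ηw(V) and a rooted forest on V∖X with the following properties. Every edge of G − X joins a stand to one of its ancestors, and every root-to-leaf path has at most $d=O(\eta^{-3}\log(1/\eta))$ stands. Both can be found in time bounded by a function of η times a polynomial in the input size.*

Add an artificial root 0 whose only label is empty. Make the roots of the forest and the stands of X its children. Let G′ be G without the edges that meet X. Let $V_u$ be the set of stands in the subtree of u, including u if it is a stand.

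Every connected set of G′ has a *top* stand u such that the set lies in $V_u$. Indeed, take u of least depth in the set, and note that an edge leaving $V_u$ must end at a proper ancestor of u.

Put

$$D=dr+m+1,\qquad \delta=\frac{\eta}{D(d+1)}.$$

A child v of u is *heavy* if $w(V_v)>\delta\,w(V_u)$, and *light* otherwise. Joining each heavy child to its parent partitions the tree into *blocks*. The *scope* $Q_v$ is the union of the blocks that meet the path from 0 to v.

Each vertex has fewer than 1/δ heavy children, so a block has at most $2\delta^{-d}$ vertices. Hence

$$|Q_v|\le N:=2(d+1)\delta^{-d}.\tag{2}$$

All vertices of a block have the same scope. If v is a light child of u, then $Q_v$ is $Q_u$ together with the block of v.

A stand may use only its own bucket and those of its ancestors, so it has at most $\Lambda=1+Td^r$ labels. For a scope Q, let Σ(Q) be the set of labelings of Q that are compatible on the edges of G′ inside Q. Introduce a continuous variable $x_{Q,\sigma}\ge0$ for each σ ∈ Σ(Q). For $\sigma\in\Sigma(Q_u)$ and $s\in V_u$, write

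$$x(\sigma;s,\lambda)=\sum\{x_{Q_s,\sigma'}:\ \sigma'\in\Sigma(Q_s)\text{ extends }\sigma,\ \sigma'(s)=\lambda\}.$$

This expression plays the role of the probability that $Q_u$ is labeled σ and s is labeled λ. The formulation is:

$$\max\ \sum_{s,t}p_{s,t}z_{s,t}\tag{3}$$

subject to

$$\sum_{\sigma\in\Sigma(Q_0)}x_{Q_0,\sigma}=1\tag{4}$$

$$\sum_{\sigma'\text{ extends }\sigma}x_{Q_v,\sigma'}=x_{Q_u,\sigma}\qquad\forall\,v\text{ a light child of }u,\ \sigma\in\Sigma(Q_u)\tag{5}$$

$$\sum_{s\in V_u}\sum_{\lambda\ni\varphi}a_s\,x(\sigma;s,\lambda)\le A\,x_{Q_u,\sigma}\qquad\forall\,u\in V,\ \sigma\in\Sigma(Q_u),\ \varphi\in\sigma(u)\tag{6}$$

$$\sum_{s\in V}\sum_\lambda c^j(s,\lambda)\,x(\sigma;s,\lambda)\le b_j\,x_{Q_0,\sigma}\qquad\forall\,\sigma\in\Sigma(Q_0),\ j=1,\dots,m\tag{7}$$

$$z_{s,t}=\sum\{x_{Q_s,\sigma}:\ \sigma(s)\text{ has harvest period }t\}\qquad\forall\,s,t.\tag{8}$$

Constraints (4) and (5) make the variables consistent probability distributions. Constraints (6) bound the expected area below u in each slot of u, conditionally on the labels in the scope of u. Constraints (7) impose the side constraints conditionally on the labels of the root block. Constraints (8) recover the schedule.

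These rows supply the bound. To make the formulation exact, we require z to be binary and add a standard flow encoding of the openings. Let $y_{s,q}=\sum_{t=q-\Delta+1}^q z_{s,t}$, ignoring t < 1. For each period q introduce binary variables $o_s$, continuous variables $n_s\in[1,S]$, and flows $f_{s,s'}\ge0$ in both directions of each edge. Omitting the index q, impose:

$$f_{s,s'}\le Ay_s,\qquad f_{s,s'}\le Ay_{s'}\tag{9}$$

$$a_sy_s+\sum_{s':\{s,s'\}\in E}(f_{s',s}-f_{s,s'})\le A\,o_s\tag{10}$$

$$|n_s-n_{s'}|\le S(2-y_s-y_{s'})\quad\forall\{s,s'\}\in E,\qquad |n_s-s|\le S(1-o_s).\tag{11}$$

Constraints (9) and (10) send the area of each opening to its outlets, the stands with $o_s=1$. Constraints (11) allow at most one outlet per opening. In the static case, also add

$$z_{s,t}+z_{s',t'}\le1\qquad\forall\{s,s'\}\in E,\ 0<|t-t'|<\Delta.\tag{12}$$

**Theorem 1.** *Let G be planar, with static or dynamic green-up and m side constraints. There is a constant C, depending only on ε, T and m, for which the following hold.*

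*(a) The program (3)–(12) is a formulation of the ARM of size at most C·S.*

*(b) In time C times a polynomial in the input size, one can build it, solve its relaxation, and compute a spatially feasible schedule ẑ with*

$$p\cdot\hat z\ge\mathrm{LP}-\varepsilon P,\qquad c^j\cdot\hat z\le b_j+\varepsilon\|c^j\|\quad(j=1,\dots,m).$$

*Side constraints with non-negative coefficients, such as the ending-age constraint, hold exactly.*

*(c) If m = 0, then LP ≤ (1+4ε)OPT and p·ẑ ≥ (1−4ε)LP.*

The areas and the limit A enter only as coefficients, so the size bound does not depend on how many stands fit in a clear-cut. The choice of variables does depend on the revenues and side constraints, through w.

Flows can be met exactly when no single stand dominates the harvest.

**Corollary.** *Let G be planar and let the side constraints be the flow and ending-age constraints, with $0<L_t<U_t$. Suppose that $p_{s,t}=\theta_t\alpha_{s,t}$ with prices $\theta_t>0$. For each ε > 0 there is an ε′ > 0, depending only on ε, T, L, U and θ, with the following property. If every $\alpha_{s,t}\le\varepsilon'\|\alpha\|$, then the formulation built with accuracy ε′ yields, in polynomial time, a schedule that satisfies all constraints exactly and has revenue at least LP − εP.*

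### 3.2 The Lifted Bucket Formulation

Now let m = 0 and let T be arbitrary. We apply the construction of Sherali and Adams (1990) to the assignment of stands to buckets. No tree is built, and every stand may use every bucket.

The *level-ℓ formulation*, for ℓ ≥ 2, has a variable $x_{Q,\sigma}\ge0$ for every Q ⊆ V with |Q| ≤ ℓ and every labeling σ of Q that is compatible on the edges of G inside Q. The variable of the empty set equals 1.

For |Q| < ℓ, let x(σ;s,λ) be the variable of the labeling of Q ∪ {s} that extends σ and gives s the label λ. It is 0 if there is no such compatible labeling. For all such Q and σ, impose:

$$\sum_\lambda x(\sigma;s,\lambda)=x_{Q,\sigma}\qquad\forall\,s\in V\tag{13}$$

$$\sum_{s\in V}\sum_{\lambda\ni\varphi}a_s\,x(\sigma;s,\lambda)\le A\,x_{Q,\sigma}\qquad\forall\text{ slots }\varphi.\tag{14}$$

Constraints (14) are the bucket capacity rows, multiplied by the indicator of σ. The variables with |Q| = 1 are binary and define z. By (O1) and (O2) this is a formulation. Its constraints do not involve the revenues, and its size is $(ST)^{O(r\ell)}$.

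**Theorem 2.** *Let G be planar, m = 0 and ε ∈ (0,1/2]. For some $\ell=(r/\varepsilon)^{O(\varepsilon^{-3}\log(1/\varepsilon))}$, the level-ℓ formulation has gap at most 1 + ε for all revenues p ≥ 0. For fixed ε, its size is polynomial in S and T under static green-up of any length, and under dynamic green-up of bounded length.*

The same construction needs linearly many rounds on a single knapsack (Karlin et al. 2011). There is no conflict, because by (1) we only need an error that is small relative to the total value P.

It matters that the Bucket Formulation is the one being lifted. Take T = 1, unit areas and A = k. Consider a star with n ≥ k leaves of revenue 1 and a center of revenue n, so that OPT = n + k − 1. Harvest each stand independently with probability 1 − 1/(k+1−ℓ), where ℓ < k. Each Path row involves k + 1 stands, so it holds in expectation after conditioning on any ℓ stands. The lifted Path Formulation therefore has gap close to 2 when ℓ ≪ k ≪ n.

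## 4. Dynamic Green-Up of Unbounded Length

The level in Theorem 2 grows with Δ in the dynamic case. The next theorem shows that no other construction avoids a superpolynomial dependence.

**Theorem 3.** *For every n ≥ 2 there is a forest whose adjacency graph is a tree, with S = n² + 3n + 1 stands, dynamic green-up of length Δ = n² + n, T = 2Δ periods and no side constraints, for which the following hold.*

*(a) For every ρ < 42/41 there is a γ > 0 such that, for large n, every formulation whose constraints do not depend on p and whose gap is at most ρ for all p ≥ 0 has size at least $2^{S^\gamma}$.*

*(b) On these forests, with p as the input, it is NP-hard to approximate OPT within a factor of 1.001.*

Part (a) needs no complexity assumption. It rules out guaranteeing a 2% gap with polynomially many valid inequalities and additional variables. Part (b) covers formulations tailored to the revenues, and exponentially large families of cuts that can be separated in polynomial time. Unless P = NP, neither can drive the gap to one. Under static green-up, Theorem 2 applies to the very same forests.

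The obstacle lies in enforcing the green-up length exactly. Suppose that h = ⌊εΔ⌋ ≥ 1. Merge the periods into groups of h, and give each stand its best revenue in each group. Use dynamic green-up of length ⌊Δ/h⌋ ≤ 2/ε in this coarse model. Any ⌊Δ/h⌋ consecutive groups span at most Δ periods, so the coarse model is a relaxation. Any window of at most Δ − 2h + 1 periods meets at most ⌊Δ/h⌋ groups, so coarse schedules respect a green-up length of at least (1−2ε)Δ. Theorem 2 applies to the coarse model in polynomial size.

## 5. Final Remarks

On planar maps, the number of stands in a clear-cut does not force a choice between a small formulation and a tight one. For a fixed horizon, linear size suffices for any prescribed accuracy in the sense of Theorem 1. For long horizons without side constraints, the distinction between static and dynamic green-up drawn by Goycoolea et al. (2009) decides whether polynomial size suffices.

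These results concern what formulations can achieve in principle. The constant in Theorem 1 is doubly exponential in a polynomial of (m+1)/ε, and the formulation should not be built as stated. It does suggest an experiment: order the buckets by a shallow elimination tree, and lift only on the few stands whose subtrees carry much of the value.

With side constraints our guarantee is additive, so it is informative only when OPT is a substantial fraction of P. The rounding relies on being able to cancel harvests and split clear-cuts freely. We have not treated fixed costs, minimum or average clear-cut sizes, old-growth patches, or non-planar definitions of adjacency.

## Appendix I. Rounding the relaxations

We first derive the Corollary from Theorem 1. We then prove two lemmas, from which Theorems 1 and 2 follow.

**Proof of the Corollary.** Scale so that ‖α‖ = 1. Then $P\ge\min_t\theta_t$. Let K be the cone of non-negative volume vectors that satisfy the flow constraints. Since $0<L_t<U_t$, there are:

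- a point e with maximum coordinate 1, and a radius ρ > 0, such that K contains the $\ell_\infty$-ball of radius ρ around e;
- a constant κ ∈ (0,1] such that $\min_t v_t\ge\kappa\max_tv_t$ for all v ∈ K.

Let v be the volume vector of the schedule given by Theorem 1 with accuracy ε′. By the error bound for linear inequalities (Hoffman 1952), some v* ∈ K satisfies $\|v-v^*\|_\infty\le\Gamma\varepsilon'$, where Γ depends only on T, L and U.

Choose γ ∈ (0,1) with $4\gamma\sum_t\theta_t\le(\varepsilon/2)\min_t\theta_t$, and put β = κγ²/2. Take ε′ ≤ min(ε/2, γ, ρβ, β/Γ).

If $\max_tv^*_t\le\gamma$, cancel all harvests. This loses volume at most 2γ in each period.

Otherwise put u = (1−γ)v* + βe. Since $v^*_t\ge\kappa\gamma$, we have $u_t\le v^*_t-\beta\le v_t$. In each period t, cancel harvests one at a time until the volume is at most $u_t$. The resulting volume is at least $u_t-\varepsilon'$. As ε′ ≤ ρβ, the new volume vector is (1−γ)v* plus β times a point of K, and so it lies in K. Since $v_t^*\le2$, each period loses volume at most Γε′ + 2γ + ε′ ≤ 4γ.

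In both cases the cancellations preserve spatial feasibility and the ending-age constraint, and cost at most εP/2. Theorem 1 accounts for at most another εP/2. □

**Proof of Lemma 1.** The *treedepth* of a graph is the least d for which it has a rooted forest as in the lemma. Dvořák and Sereni (2020) prove the following. For every planar graph and integer b ≥ 2, there is a random vertex set that contains each vertex with probability at most 1/b, and whose removal leaves treedepth at most d = O(b³ log b).

Take b = ⌈2/η⌉. Group the breadth-first layers of each component of G by their index modulo b, and let X₁ be the group of least weight. Then w(X₁) ≤ w(V)/b, and G − X₁ has treewidth at most 3b (Baker 1994; see Dvořák and Sereni 2020, Corollary 10).

By averaging, some X₂ with w(X₂) ≤ w(V)/b leaves G − X₁ − X₂ with treedepth at most d. For fixed d this property of X₂ is expressible in monadic second-order logic. On graphs of bounded treewidth, a minimum-weight set with such a property can be found within the stated time (Arnborg et al. 1991). Put X = X₁ ∪ X₂. The rooted forest can then be found in time $2^{O(d^2)}S$ (Reidl et al. 2014). □

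The next lemma does not use the restriction on which buckets a stand may take.

**Lemma 2.** *Let x ≥ 0 satisfy (4)–(7), and let z be given by (8). In time polynomial in the encoding of x and of the instance, one can compute a spatially feasible schedule ẑ with*

$$p\cdot\hat z\ge p\cdot z-\varepsilon P,\qquad c^j\cdot\hat z\le b_j+\varepsilon\|c^j\|\quad(j=1,\dots,m).$$

*Moreover, $c^j\cdot\hat z\le b_j$ whenever $c^j\ge0$.*

**Proof of Lemma 2.** For $\sigma\in\Sigma(Q_u)$ with $x_{Q_u,\sigma}>0$, and for $s\in V_u$, define

$$\mu(s,\lambda\mid\sigma)=x(\sigma;s,\lambda)/x_{Q_u,\sigma}.$$

By (5), this is a probability distribution on the labels of s. If $s\in Q_u$, it is concentrated on σ(s).

Let v be a light child of u. Call $\sigma'\in\Sigma(Q_v)$ an *option* of v if it extends σ and $x_{Q_v,\sigma'}>0$. For $s\in V_v$,

$$\mu(s,\cdot\mid\sigma)=\sum_{\text{options }\sigma'}\frac{x_{Q_v,\sigma'}}{x_{Q_u,\sigma}}\ \mu(s,\cdot\mid\sigma').\tag{15}$$

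The coefficients in (15) sum to one.

*State of the algorithm.* Each stand is *open*, *labeled* or *cancelled*, and has a current distribution $\mu_s$ on its labels. For a labeled stand, $\mu_s$ is concentrated on its label. For a cancelled stand, it is concentrated on ∅. For a function h of stands and labels, put

$$\mu(h)=\sum_s\sum_\lambda h(s,\lambda)\mu_s(\lambda).$$

For a labeled stand u and a slot φ of its label, the *load function* $h_{u,\varphi}(s,\lambda)$ equals $a_s$ if $s\in V_u$ and φ ∈ λ. It equals 0 otherwise.

Labeled vertices, including the root, are processed one at a time. We maintain two invariants.

**(I1)** The open stands are the disjoint union of the sets $V_v$, where v ranges over the light children of the labeled, unprocessed vertices u. For each such u, the scope $Q_u$ is labeled by some $\sigma\in\Sigma(Q_u)$ with $x_{Q_u,\sigma}>0$. For each light child v of u and each $s\in V_v$, we have $\mu_s=\mu(s,\cdot\mid\sigma)$.

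**(I2)** Every load function satisfies $\mu(h_{u,\varphi})\le A$.

*Initialization.* Among the $\sigma\in\Sigma(Q_0)$ with $x_{Q_0,\sigma}>0$, choose one of greatest conditional expected revenue. Label the root block by σ, and set $\mu_s=\mu(s,\cdot\mid\sigma)$ for all s. By (4) and (8), μ(p) ≥ p·z. By (7), $\mu(c^j)\le b_j$ for j ≥ 1. Invariant (I1) holds by construction, and (I2) holds by (6).

*Processing u.* Let $\mathcal H$ consist of $c^0,\dots,c^m$ and the load functions of u and its ancestors. Then $|\mathcal H|\le D$. For a light child v of u, an option σ′ of v and $h\in\mathcal H$, put

$$h[v,\sigma']=\sum_{s\in V_v}\sum_\lambda h(s,\lambda)\,\mu(s,\lambda\mid\sigma').$$

Consider the following system in variables $\xi_{v,\sigma'}\ge0$, where v ranges over the light children of u:

$$\sum_{\sigma'}\xi_{v,\sigma'}=1\qquad\forall v,$$

$$\sum_{v,\sigma'}h[v,\sigma']\,\xi_{v,\sigma'}=\sum_v\sum_{s\in V_v}\sum_\lambda h(s,\lambda)\mu_s(\lambda)\qquad\forall h\in\mathcal H.\tag{16}$$

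It is feasible by (15) and (I1). Take a basic feasible solution. If u has k light children, this solution has at most k + D positive entries, and each child has at least one. Therefore at most D children have more than one positive entry.

For each of those children v, cancel every stand of $V_v$. Every other light child v has a unique option σ′ with $\xi_{v,\sigma'}=1$. Label the block of v according to σ′, and set $\mu_s=\mu(s,\cdot\mid\sigma')$ for all $s\in V_v$. This preserves (I1).

To check (I2), consider three kinds of load function.

- For u and its ancestors, (16) shows that the load changes only by losing the contributions of the cancelled children. These contributions are non-negative.
- For any other previously labeled stand u′, the set $V_{u'}$ is disjoint from all the sets $V_v$ just changed. Its loads are unaffected.
- A newly labeled stand u′ in the block of v has scope $Q_v$. Constraint (6) for u′ and σ′ gives (I2).

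*Error of one step.* By (16), $\mu(c^j)$ also changes only by losing the contributions of the cancelled children. If $c^j\ge0$, it does not increase. In general, the definition of w gives $|c^j[v,\sigma']|\le\|c^j\|\,w(V_v)$. At most D children are cancelled, and they are light. Hence

$$|\text{change in }\mu(c^j)|\le\|c^j\|\,D\delta\,w(V_u)\qquad(j=0,\dots,m).$$

*Termination.* When all labeled vertices have been processed, no stand is open. Give the empty label to the stands of X, and let ẑ be the schedule described by the final labels.

Each stand lies in at most d + 1 sets $V_u$. Including the last step, the total change in $\mu(c^j)$ is therefore at most

$$\|c^j\|\big(D\delta(d+1)\,w(V)+w(X)\big)\le 2\eta\,w(V)\,\|c^j\|\le\varepsilon\|c^j\|.$$

If $c^j\ge0$, no step increases it. This proves the stated inequalities.

*Spatial feasibility.* Consider an edge whose ends both have non-empty labels. It is an edge of G − X, so it joins a stand v to an ancestor. Both ends lie in $Q_v$, which was labeled by a member of $\Sigma(Q_v)$. Their labels are thus compatible.

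By (O1), the stands of any opening share a slot φ, and the additional static condition holds where required. The opening is connected in G′, so it lies in $V_u$ for its top stand u. Its area is at most $\mu(h_{u,\varphi})$, which is at most A by (I2).

Finally, the algorithm solves at most S + 1 linear systems. Their coefficients are computed directly from x and the instance, so the running time is polynomial. □

**Proof of Theorem 1.** (a) Consider an integer solution. Constraints (4), (5) and (8) imply that z is a schedule. Summing (7) over σ gives the side constraints.

By (11), $n_s$ is constant on each opening, so the opening has at most one outlet. Summing (10) over the opening and using (9) shows that its area is at most A. Constraints (12) give the static condition.

Conversely, take a feasible schedule. In each opening choose one outlet, set $n_s$ to its index, and route the areas to it along a spanning tree. This satisfies (9)–(11), and (12) holds in the static case.

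The schedule is also spatially feasible in G′. Name each opening of G′ after its top stand and apply (O2). Every stand then uses only its own bucket or those of its ancestors. Set $x_{Q,\sigma}=1$ when σ is the restriction of this labeling to Q, and $x_{Q,\sigma}=0$ otherwise. This satisfies (4)–(8).

For the size, there are at most S + 1 scopes, each with at most $\Lambda^N$ labelings. Rows (5) have at most $2S\Lambda^N$ non-zeroes in total. Each variable $x_{Q,\sigma}$ appears in at most Nr rows (6), m rows (7) and N rows (8). Since |E| ≤ 3S, rows (9)–(12) have size O(ST²). The numbers N, Λ and r are bounded in terms of ε, T and m.

(b) Build the formulation using Lemma 1, solve its relaxation, and apply Lemma 2.

(c) By (b) and (1),

$$\mathrm{OPT}\ge p\cdot\hat z\ge\mathrm{LP}-\varepsilon P\ge\mathrm{LP}-4\varepsilon\,\mathrm{OPT}.$$

Both claims follow, since OPT ≤ LP. □

**Proof of Theorem 2.** Fix p, and construct the tree and scopes of Section 3.1 with m = 0 and accuracy ε/4. Let ℓ = ⌈N⌉. By (2), ℓ has the stated order, and it can be chosen independently of p. Every scope contains fewer than ℓ stands.

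Take an optimal solution of the level-ℓ relaxation. Keep the variables whose sets are scopes, ignoring the artificial root. Assign the value zero to labelings that are compatible in G′ but not in G.

Repeated use of (13) shows that the marginal on any subset of a scope agrees with the variables of that subset. Hence (4) and (5) hold, the two definitions of x(σ;s,λ) agree, and (8) gives the original z. Constraint (6) follows from (14) by discarding the non-negative terms with $s\notin V_u$.

Lemma 2 and (1) now give OPT ≥ LP − εP/4 ≥ LP − ε·OPT. □

## Appendix II. The lower bound for dynamic green-up

We show that dynamic green-up on a tree can express a choice among disjoint intervals, and we use this to encode maximum cut. Interval selection problems of this kind were shown to be hard to approximate by Spieksma (1999).

**The forest.** There is a center stand and $J=2n+\binom n2$ *arms*. Each arm consists of an *inner* stand, adjacent to the center, and an *outer* stand, adjacent to that inner stand. The center and the inner stands have area 1. The outer stands have area J + 2, and A = 2J + 3. Thus an opening is feasible exactly when it contains at most one outer stand.

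Let Δ = n(n+1) and T = 2Δ. For 1 ≤ b ≤ Δ, call period Δ + b *position* b. A center harvested in period Δ + 1 is clear at all positions and in no other period.

An inner stand *ends at* b if it is harvested in period b + 1. It is then clear at positions 1,…,b. An outer stand *starts at* a if it is harvested in period Δ + a. It is then clear at positions a,…,Δ.

An arm whose stands start at a and end at b *occupies* the interval [a,b]. The interval is empty if a > b or if either stand is unharvested. When the center is harvested in period Δ + 1, such a schedule is feasible exactly when the occupied intervals are pairwise disjoint.

**The revenues.** Let $\omega_{ij}\ge0$ be edge weights on {1,…,n}, with total M and weighted degrees $\deg_i$. For I ⊆ {1,…,n}, let ω(I) be the weight inside I and cut(I) the weight leaving I. Let MC be the maximum cut.

Write ⟨i,j⟩ = (i−1)(n+1) + j. All revenues are zero except the following.

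- The center earns 4M in period Δ + 1.
- In *vertex arm* i, the outer stand may start at ⟨i,1⟩ and the inner stand may end at ⟨i,n⟩. Each earns $\deg_i$.
- In *separator arm* i, the outer stand may start at ⟨i,n+1⟩ and the inner stand may end there. Each earns $2\deg_i$.
- In *pair arm* i < j, put e = ⟨i,j⟩ and e′ = ⟨j,i⟩, so that e < e′. The outer stand earns $4\omega_{ij}$ by starting at e, or $2\omega_{ij}$ by starting at e′. The inner stand earns $2\omega_{ij}$ by ending at e, or $4\omega_{ij}$ by ending at e′.

Using these periods, a pair arm earns at most $4\omega_{ij}$ if it occupies nothing. It earns $6\omega_{ij}$ if it occupies {e} or {e′}, and $8\omega_{ij}$ if it occupies [e,e′].

**Lemma 3.** *For each I there is a feasible schedule $z^I$, independent of ω, whose revenue is 20M + cut(I). Moreover, OPT = 20M + MC.*

**Proof of Lemma 3.** Define $z^I$ as follows, using only the periods listed above. Harvest the center and both stands of every separator arm. Harvest both stands of vertex arm i if i ∈ I, and only its outer stand otherwise.

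Let pair arm i < j occupy {e} if i ∉ I, and {e′} if i ∈ I and j ∉ I. If both i and j are in I, harvest only its outer stand, starting at e.

The occupied intervals are disjoint. Adding the revenues of the center, the separator arms, the vertex arms and the pair arms gives

$$4M+8M+\Big(2M+\sum_{i\in I}\deg_i\Big)+\big(6M-2\omega(I)\big)=20M+\mathrm{cut}(I).\tag{17}$$

Now take any feasible schedule, and cancel all harvests outside the listed periods. If the center is unharvested, the revenue is at most 8M + 4M + 8M = 20M.

Otherwise, suppose that some pair arm i < j occupies [e,e′]. This interval contains ⟨i,n+1⟩, so separator arm i has at most one harvested stand. Let the pair arm occupy {e} instead, and harvest both stands of separator arm i. The occupied intervals remain disjoint. We lose $2\omega_{ij}$ and gain at least $2\deg_i\ge2\omega_{ij}$.

Repeat this until no pair arm occupies such a long interval. Let I be the set of vertex arms with both stands harvested. A pair arm with i, j ∈ I cannot occupy {e} or {e′}, so it earns at most $4\omega_{ij}$. The total revenue is therefore at most the left side of (17). □

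**Proof of Theorem 3.** Suppose that a number B satisfies OPT ≤ B ≤ ρ·OPT. Since M ≤ 2MC, Lemma 3 gives

$$\mathrm{MC}\le B-20M\le\mathrm{MC}+(\rho-1)(20M+\mathrm{MC})\le\big(1+41(\rho-1)\big)\mathrm{MC}.\tag{18}$$

(a) We use the following result of Kothari et al. (2017, Corollary 1.3). For every ζ > 0 there is a c > 0 such that the following holds for large n. Suppose that a polytope contains a point for each I ⊆ {1,…,n}. Suppose also that each graph on {1,…,n} is assigned a linear function whose value at the point of I is cut(I). If the maximum of this function over the polytope is always at most (2−ζ)MC, then the polytope needs at least $2^{n^c}$ inequalities.

Take a formulation as in (a). For each I, choose a point of its relaxation that projects to $z^I$. Intersect the relaxation with a box containing these points, which adds two inequalities per column. Append one coordinate fixed at 1.

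Assign to each graph the function p·z − 20M, which is linear in these coordinates. By Lemma 3, it equals cut(I) at the point of I. By (18), its maximum is at most (1 + 41(ρ−1))MC. This factor is less than 2 because ρ < 42/41.

The formulation therefore has size $\Omega(2^{n^c})$. Since S = Θ(n²), part (a) follows.

(b) It is NP-hard to approximate MC within any fixed factor smaller than 17/16 (Håstad 2001). By (18), approximating OPT within 1.001 approximates MC within 1.041, which is less than 17/16. □
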